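\documentclass[10pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[comma,authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Pb}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{V}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\calv}{\mathcal{V}}
\newcommand{\acc}{\mathcal{A}}
\newcommand{\fk}{\mathcal{F}_k}
\newcommand{\ek}{\mathcal{E}_{\mathcal{F}_k}}
\newcommand{\vk}{\mathcal{V}_{\mathcal{F}_k}}
\newcommand{\rk}{\mathcal{R}_k}
\newcommand{\hp}{h^{\mathrm{priv}}}
\newcommand{\T}{^{\intercal}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\sign}{\operatorname{sign}}

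\title{On the Fluctuations of Group Fairness under Output Perturbation\\
in Binary Linear Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much the group fairness of a linear classifier fluctuates when its weights are
made private with Gaussian noise. Emelianov and Perrot bounded these fluctuations, at confidence
$1-\zeta$, by $\zeta^{-1/2}$ times a worst-case standard deviation computed from angular margins.
We prove that, for every data distribution, the fairness of the private model equals a normal
variable with the true mean and variance, up to an explicit remainder that is logarithmic in
$1/\zeta$. This bounds the length of the shortest confidence interval from both sides. The remainder
decays as the power $3/4$ of an effective dimension of the data near the decision boundary, and we
show that it is optimal in the worst case up to a constant factor. For Gaussian features in dimension
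$p$, our interval can be shorter than the previous one by a factor of order
$\sqrt{p/(\zeta\log(1/\zeta))}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A classifier that is trained on personal data, and then used to make decisions about people, is
often required to be both private and fair. These requirements interact. A differentially private
learner has to be randomized \citep{dwork14}, so the fairness of the model that it releases is a
random variable, even when the training set is fixed. Since a single model is released, a guarantee
on average is not enough. One also needs to know how far one draw can fall from the average.

\citet{emelianov24} addressed this question for linear classifiers whose weights are perturbed by
Gaussian noise. They computed the mean of the group fairness measure. Their main theorem states that,
with probability $1-\zeta$, the deviation from this mean is at most $\sqrt{\vk/\zeta}$, where $\vk$
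is an upper bound on the variance that depends only on the angular margins of the non-private model.
This result loses in two places. The factor $\zeta^{-1/2}$ comes from Chebyshev's inequality, and
its authors point it out as a drawback. Moreover, $\vk$ treats all the predictions in a group as if the noise
moved them together. When the feature vectors point in many directions, the changes in the predictions
largely average out, and margins cannot detect this.

\paragraph{Contributions.}
We approximate the distribution of the fairness of the private model, with no assumption on the data.
The error is expressed with two quantities: the mass $\beta_k$ of the examples that are close to the
decision boundary, and the largest eigenvalue $\lambda_k$ of a second moment matrix of their
directions. In Section~\ref{sec:bound}, we show that the fairness measure can be coupled with a normal
variable of the same mean and variance so that, with probability $1-\zeta$, they differ by at most
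\[
6\,\beta_k^{1/4}\big(\lambda_k\log(6/\zeta)\big)^{3/4}+\lambda_k\log(6/\zeta).
\]
We deduce a confidence interval that is never longer than the one of \citet{emelianov24}, and we
identify the shortest possible interval, with its leading constant, whenever this remainder is small
compared to the standard deviation. In Section~\ref{sec:optimality}, we prove that both terms of the
remainder are needed, and in particular that the exponent $3/4$ cannot be raised. In
Section~\ref{sec:settings}, we work out the case of Gaussian features, and we apply the results to
accuracy, disagreement, and correlated noise.

\subsection*{Related Works}

\paragraph{Bounds on the fairness of private models.}
\citet{tran21} analyze how privacy affects the expected excess risk of each group.
\citet{mangold23} give high probability bounds on group fairness by controlling the norm of the whole
perturbation, which costs a factor $\sqrt p$ for a model with $p$ parameters. \citet{emelianov24}
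remove the explicit dependence on $p$ for linear models, and theirs is the closest result to ours.
The last two works see the data only through margins, and neither shows that its interval is the
shortest possible. More recently, \citet{bastian26} obtained PAC-Bayesian generalization guarantees for
the fairness of stochastic and deterministic classifiers. Such guarantees control the sampling error,
whereas we study the draw of the noise.

\paragraph{Concentration of thresholded Gaussian vectors.}
In our setting, fairness is a signed average of indicators of correlated Gaussian variables.
\citet{barber18} and \citet{zou26} prove sub-Gaussian bounds for such sums in terms of the condition
number of the covariance. Here this covariance is singular as soon as there are more than $p$
examples. The Gaussian Brascamp--Lieb inequality needs only an upper bound on the covariance
\citep{chen15}. Our preliminary bound, Lemma~\ref{lemma:first order}, is an application of this known
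inequality, and we prove it by the stochastic argument of \citet{lehec13}, who builds on ideas of
Borell and Maurey. These bounds involve a variance proxy. Our main theorem involves the true variance.

\paragraph{Normal approximation.}
Second order Poincar\'e inequalities \citep{chatterjee09} and higher order concentration
\citep{adamczak15} apply to smooth functions of a Gaussian vector, while our function may be
discontinuous. For sums of non-smooth functions, limit theorems are known for stationary sequences
\citep{nourdin11} and under conditions on averaged powers of the correlations \citep{delattre16}.
Our coupling uses the martingale embedding method of \citet{eldan20}. What we add is a concentration
estimate for the volatility of the martingale, which is sharp enough to give the optimal remainder.
The exponent $3/4$ is also the one in the representation of sample quantiles by \citet{bahadur66} and
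\citet{kiefer67}, and our lower bound relies on the same mechanism.

\section{Setting and Notations}
\label{sec:model}

We adopt the setting of \citet{emelianov24}. An example $z=(x,s,y)$ is made of a feature vector
$x\in\R^p$ whose last coordinate is $1$, a sensitive attribute $s$, and a label $y\in\{-1,1\}$.
Examples follow a distribution $\cald$, which is arbitrary and may be the empirical distribution of a
dataset. The model $h(x)=\theta\T x$ predicts $\hat y(h,x)=1$ when $h(x)\ge0$, and $-1$ otherwise. Its
accuracy is $\acc(h,\cald)=\Pb_\cald[\hat y(h,X)=Y]$. We write $\|\cdot\|$ for the Euclidean norm, and
$\Phi$ and $\varphi$ for the standard normal distribution function and density.

\paragraph{Group fairness.}
The examples are partitioned into $K$ groups, with probabilities $p_1,\dots,p_K>0$ and conditional
distributions $\cald_1,\dots,\cald_K$. The fairness measure of group $k$ is
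\[
\fk(h,\cald)=C_k^0+\sum_{k'=1}^K C_k^{k'}\acc(h,\cald_{k'}),
\]
for constants that do not depend on $h$. This form covers demographic parity, equalized odds,
equality of opportunity, and accuracy parity \citep{mangold23}. For instance, accuracy parity with
two equiprobable groups is $\mathcal F_1=\frac12\acc(h,\cald_1)-\frac12\acc(h,\cald_2)$. We define the
measure $\mu_k=\sum_{k'=1}^K|C_k^{k'}|\,\cald_{k'}$, and we leave aside the trivial case $\mu_k=0$.
For $z$ in group $k'$, we let $\chi_k(z)\in\{-1,1\}$ be the sign of $C_k^{k'}$, with $\sign(0)=1$.

\paragraph{Privacy.}
Output perturbation releases the model $\hp$ with weights $\theta+\sigma\xi$, where
$\xi\sim\N(0,\I_p)$ and $\sigma>0$ is calibrated to the privacy budget \citep{balle18}. The non-private
model $h$ is fixed throughout.

\paragraph{Margins and directions.}
To each example we associate a unit vector and a number,
\[
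u(z)=\frac{yx}{\|x\|},\qquad a(z)=\frac{y\,\theta\T x}{\sigma\|x\|}.
\]
Thus $a(z)$ is the angular margin of \citet{emelianov24}, measured in units of $\sigma$. For each $z$, a
tie $a(z)+u(z)\T\xi=0$ has probability zero. By Fubini's theorem, almost surely,
\begin{align}
\label{eq:representation}
\fk(\hp,\cald)=C_k^0+\int\chi_k(z)\,\ind{a(z)+u(z)\T\xi>0}\,d\mu_k(z).
\end{align}
The mean of this variable is $\ek=C_k^0+\int\chi_k\Phi(a)\,d\mu_k$, and we denote its variance by
$V_k$. \citet[Lemma~5.2]{emelianov24} prove that $V_k\le\vk$, where
\[
\vk=\Big[\sum_{k'=1}^K|C_k^{k'}|\sqrt{\calv_\acc(\cald_{k'})}\Big]^2,\qquad
\calv_\acc(\cald_{k'})=\E\big[\min\{\Phi(A),\Phi(A')\}-\Phi(A)\Phi(A')\big],
\]
and $A,A'$ are independent copies of $a(Z)$ for $Z\sim\cald_{k'}$.

\section{Group Fairness of Private Models}
\label{sec:bound}

Our results use the \emph{boundary mass} $\beta_k$, and the largest eigenvalue $\lambda_k$ of the
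\emph{boundary matrix} $M_k$, defined by
\begin{align}
\label{eq:parameters}
\beta_k=\int e^{-a^2/3}\,d\mu_k,\qquad
M_k=\int\min\Big\{1,\frac{9}{a^2}\Big\}\,uu\T\,d\mu_k .
\end{align}
Both discount the examples that are far from the decision boundary on the scale of the noise. The
eigenvalue $\lambda_k$ is also small when no direction is shared by many of the remaining examples. We call
$d_k=\beta_k/\lambda_k$ the \emph{effective dimension}. In Section~\ref{ssec:variance} we relate these
quantities to the variance, and in Section~\ref{ssec:main} we state the main theorem. All proofs are
in Appendix~\ref{sec:proofs}.

\subsection{Variance and Concentration of Group Fairness}
\label{ssec:variance}

Let $\Phi_2(\cdot,\cdot\,;\rho)$ be the joint distribution function of two jointly normal standard
variables with correlation $\rho$.

\begin{lemma}[Variance of fairness]
\label{lemma:variance}
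The following statements hold.
\begin{enumerate}
\item With independent $Z\sim\cald_{k'}$ and $Z'\sim\cald_{k''}$ in each term,
\[
V_k=\sum_{k',k''=1}^K C_k^{k'}C_k^{k''}\,
\E\Big[\Phi_2\big(a(Z),a(Z');u(Z)\T u(Z')\big)-\Phi(a(Z))\Phi(a(Z'))\Big].
\]
\item We have $V_k\le\lambda_k\beta_k/2$, $\;\beta_k\le p\lambda_k$, and $\beta_k\le4\sqrt{\vk}$.
\end{enumerate}
\end{lemma}

Like $\vk$, the true variance is an explicit average over pairs of examples. It can be much smaller
for two reasons. First, the lemma gives $V_k\le8\vk/d_k$. Second, $V_k$ keeps the signs of the
coefficients. For accuracy parity, it vanishes when $(X,Y)$ has the same distribution in all groups,
whatever the margins. The bound $\lambda_k\beta_k/2$ also controls the tails.

\begin{lemma}[First order bound]
\label{lemma:first order}
For every $\zeta\in(0,1)$, with probability at least $1-\zeta$,
\[
|\fk(\hp,\cald)-\ek|\le\sqrt{\lambda_k\beta_k\log(2/\zeta)}+\lambda_k\log(2/\zeta).
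\]
\end{lemma}

This bound is easy to evaluate, but it ignores cancellations between groups and says nothing about
how short an interval can be. We now address both points.

\subsection{Normal Approximation and High Probability Bound}
\label{ssec:main}

Let $q(\zeta)=\Phi^{-1}(1-\zeta/2)$. Let $r_k^*(\zeta)$ be the infimum of the half-lengths of the
deterministic intervals that contain $\fk(\hp,\cald)$ with probability at least $1-\zeta$.

\begin{theorem}[Main theorem]
\label{theorem:main}
For any distribution $\cald$, any linear model $h$, and any $\sigma>0$, define
\[
\rk(\zeta)=6\,\beta_k^{1/4}\big(\lambda_k\log(6/\zeta)\big)^{3/4}+\lambda_k\log(6/\zeta).
\]
\begin{enumerate}
\item For every $\zeta\in(0,1)$, there is a coupling of $\hp$ with a variable $G\sim\N(0,1)$ such that,
with probability at least $1-\zeta$,
\[
\big|\fk(\hp,\cald)-\ek-\sqrt{V_k}\,G\big|\le\rk(\zeta).
\]
\item For all $\zeta,\eta\in(0,1)$ with $(1+\eta)\zeta<1$,
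\[
\sqrt{V_k}\,q\big((1+\eta)\zeta\big)-\rk(\eta\zeta)\;\le\;r_k^*(\zeta)\;\le\;
\sqrt{V_k}\,q\big((1-\eta)\zeta\big)+\rk(\eta\zeta),
\]
and the upper bound is achieved by an interval centered at $\ek$.
\item For every $\zeta\in(0,1)$, with probability at least $1-\zeta$,
\[
|\fk(\hp,\cald)-\ek|\le\min\Big\{\sqrt{V_k/\zeta},\;\sqrt{2V_k\log(2/\zeta)}+\rk(\zeta/2)\Big\}.
\]
\end{enumerate}
\end{theorem}

At a fixed confidence level, the normal term can be of order $\beta_kd_k^{-1/2}$, while the remainder
is of order $\beta_kd_k^{-3/4}$ when $d_k\ge1$. The effective dimension thus plays the role of a
sample size. Along any sequence of problems such that
$\beta_k^{1/4}\lambda_k^{3/4}+\lambda_k=o(\sqrt{V_k})$, taking the limit in the second statement and then letting
$\eta\to0$ gives, for every fixed $\zeta$,
\begin{align}
\label{eq:asymptotic}
r_k^*(\zeta)=(1+o(1))\,\sqrt{V_k}\,q(\zeta).
\end{align}
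In this regime, no other analysis can improve even the leading constant.

The proof reveals the noise gradually, as a Brownian motion, so that the conditional mean of the
fairness measure is a martingale. Until shortly before the end, the volatility of this martingale is
almost deterministic, and this produces the normal term. By that time most predictions are
settled, and the rest is handled as in Lemma~\ref{lemma:first order}. Balancing the two errors gives
the exponent $3/4$.

For comparison, we recall the previous result.

\begin{theorem}[\citet{emelianov24}, Theorem~5.3]
\label{theorem:previous}
With probability at least $1-\zeta$, we have $|\fk(\hp,\cald)-\ek|\le\sqrt{\vk/\zeta}$.
\end{theorem}

Since $V_k\le\vk$, the third statement of Theorem~\ref{theorem:main} implies
Theorem~\ref{theorem:previous}. Moreover, by Lemma~\ref{lemma:variance}, our half-length is at most a
universal constant times $\sqrt{\vk\log(2/\zeta)/d_k}$ whenever $d_k\ge\log(2/\zeta)$. The factor
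$1/\zeta$ has become $\log(2/\zeta)/d_k$. The bound of \citet{mangold23}, in the form stated by
\citet[Theorem~5.4]{emelianov24}, is an interval centered at $\fk(h,\cald)$ with half-length
$\mu_k\big(|a|\le2\sqrt{p\log(2/\zeta)}\big)$. For given margins, it can only grow with the dimension.

No bound that depends only on $p$ and on the margin distributions can achieve this gain. Consider accuracy parity
with two equiprobable groups, and orthonormal vectors $e_1,\dots,e_m$ orthogonal to $\theta$, with
$m<p$. Let $u(Z)$ be uniform on the $e_i$ in the first group and on the $-e_i$ in the second one. All
margins are zero for every $m$, and $\mathcal F_1(\hp,\cald)=\frac1m\sum_i\ind{e_i\T\xi>0}-\frac12$.
The case $m=1$ forces any such bound to have half-length at least $1/2$ when $\zeta<1/2$. In contrast,
$\beta_1=1$, $d_1=m$ and $V_1=1/(4m)$, so that our results give the correct order $m^{-1/2}$.

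In this example the predictions are independent, and one may wonder whether the remainder could in
general be of order $1/d_k$, as in Bernstein's inequality. The next section shows that it cannot.

\section{Optimality of the Remainder}
\label{sec:optimality}

We exhibit one family of problems for each term of $\rk$.

\begin{theorem}[Lower bounds]
\label{theorem:lower}
Consider accuracy parity with two equiprobable groups and $k=1$. Let $\sigma>0$ and $w\in(0,1]$, let
$j\ge1$ be an integer, and set $\zeta=e^{-6j}$.
\begin{enumerate}
\item For every integer $m\ge j$, there exist $p$, $\cald$ and $h$ such that $\beta_k\le2w$,
$\lambda_k\le w/m$, $\sqrt{V_k}\le w\,m^{-3/4}/5$, and
\[
\Pb\Big[\fk(\hp,\cald)-\ek\ge\frac{w}{20}\Big(\frac jm\Big)^{3/4}\Big]>\zeta .
\]
\item There exist $p$, $\cald$ and $h$ such that $\beta_k\le2we^{-j/3}$, $\lambda_k\le9w/j$,
$\sqrt{V_k}\le we^{-j/4}$, and
\[
\Pb\Big[\fk(\hp,\cald)-\ek\ge\frac w2\Big]>\zeta .
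\]
\end{enumerate}
\end{theorem}

Since $\log(6/\zeta)\le8j$, we have $\rk(\zeta)\le42\,w(j/m)^{3/4}$ in the first case and
$\rk(\zeta)\le250\,w$ in the second one. In both cases the deviation is therefore at least
$\rk(\zeta)/840$. Its ratio to $\sqrt{V_k\log(1/\zeta)}$ tends to infinity with $j$, uniformly in $m$
and $w$. Hence, however large the constant $C$ is, the half-length
\[
C\sqrt{V_k\log(1/\zeta)}+\rk(\zeta)/2000
\]
around $\ek$ fails on both families once $j$ is large enough. Fixing such a $j$ and letting
$m\to\infty$ in the first family shows that the exponent $3/4$ cannot be raised. In the second family,
the first term of $\rk(\zeta)$ is $O(we^{-j/12})$, so the term that is linear in $\log(1/\zeta)$ is needed too.

\section{Using the Bounds in Other Settings}
\label{sec:settings}

We first evaluate our bounds on a standard model for the features. We then turn to other quantities and
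other noise distributions.

\subsection{Gaussian Features}

\begin{lemma}
\label{lemma:gaussian}
Let $p\ge8$ and $X=(X',1)$ with $X'\sim\N(0,\I_{p-1})$. Write $\theta=(\theta',\theta_p)$ with
$\theta'\ne0$, and set $\varrho=\sigma/\|\theta'\|$ and $\kappa=\max_{1\le k'\le K}|C_k^{k'}|/p_{k'}$.
\begin{enumerate}
\item For any dependence of $(S,Y)$ on $X$, we have $\lambda_k\le9\kappa\varrho/\sqrt p$ and
$\beta_k\le9\kappa\varrho\sqrt p$.
\item Suppose that $\theta=(\theta_1,0,\dots,0)$ with $\theta_1>0$, that $Y=\sign(X_1)$ and
$S=\sign(X_1X_2)$, and that $\varrho\sqrt p\le1$. For accuracy parity, we have
$\sqrt{V_k}\ge c\varrho$ and $\sqrt{\vk}\ge c\varrho\sqrt p$, where $c>0$ is a universal constant.
\end{enumerate}
\end{lemma}

With $L=\log(6/\zeta)$, the first statement and Lemma~\ref{lemma:variance} give
\[
\sqrt{V_k}\le7\kappa\varrho,\qquad
\rk(\zeta)\le9\kappa\varrho\Big(\frac{6L^{3/4}}{p^{1/4}}+\frac{L}{\sqrt p}\Big).
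\]
For $L\le p$, the fluctuations are thus $O(\kappa\varrho\sqrt L)$, with no dependence on the dimension.
In the example of the second statement, \eqref{eq:asymptotic} holds as $p\to\infty$, whereas the
half-length in Theorem~\ref{theorem:previous} is at least $c\varrho\sqrt{p/\zeta}$. The dimension enters
that bound through the angular margins, which are typically of order $\|\theta'\|/\sqrt p$.

\subsection{Accuracy and Disagreement}

Accuracy is the case $K=1$, $C_1^0=0$, $C_1^1=1$. The disagreement ratio
$\Pb_\cald[\hat y(\hp,X)\ne\hat y(h,X)]$ is the accuracy of $\hp$ when each label is replaced by
$-\hat y(h,x)$, and this replacement changes neither $|a|$ nor $uu\T$. Lemma~\ref{lemma:first order} and
Theorem~\ref{theorem:main} therefore apply to it, with $\mu_k=\cald$ in \eqref{eq:parameters} and with
mean $\E_\cald[\Phi(-|a(Z)|)]$. \citet[Theorem~4.2]{emelianov24} bound this ratio by $1/\zeta$ times its
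mean. We bound it by its mean plus a term that is logarithmic in $1/\zeta$.

\subsection{Correlated Noise}

The proofs of Lemma~\ref{lemma:first order} and Theorem~\ref{theorem:main} use only
\eqref{eq:representation} and the fact that $\|u\|=1$. They remain valid for noise
$\N(0,\sigma^2\Sigma)$ with $\Sigma$ positive definite, after setting
\[
u(z)=\frac{y\,\Sigma^{1/2}x}{\|\Sigma^{1/2}x\|},\qquad a(z)=\frac{y\,\theta\T x}{\sigma\|\Sigma^{1/2}x\|}.
\]
\citet[Section~6]{emelianov24} show that the weights are Gaussian in two further situations: for an
auditor who has a Gaussian prior and observes $\hp$, and for noisy gradient descent at stationarity,
under a quadratic and continuous-time approximation. Our results cover both, under the same assumptions.

\section{Conclusion and Discussion}
\label{sec:conclusion}

We showed that the group fairness of a linear classifier under output perturbation is normally
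distributed up to an explicit remainder, which is optimal in the worst case. Angular margins determine
the mean of this distribution. Its spread also depends on the directions of the examples near the
decision boundary, and shrinks when these directions are diverse.

\paragraph{Limitations and perspectives.}
The normal approximation is informative only when the remainder is smaller than $\sqrt{V_k}$. This
requires a large effective dimension, which fails for instance when all the normalized features are close to one
direction. We have not optimized the constants or measured $d_k$ on real data, and for
moderate $d_k$ Lemma~\ref{lemma:first order} may give the better numerical bound. Like
Theorem~\ref{theorem:previous}, our intervals are centered at $\ek$. The shift $\ek-\fk(h,\cald)$ is
explicit, but it need not be small. Finally, extending the result to several classes or to
non-Gaussian noise remains open.

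\newpage
\appendix

\section{Proofs}
\label{sec:proofs}

We drop the index $k$ from $\mu,\chi,\beta,\lambda,M,V$, and we write $F=\fk(\hp,\cald)-\ek$. Since
$\mu\ne0$, both $\beta$ and $\lambda$ are positive. We realize the noise as $\xi=B_1$, where
$(B_t)_{t\in[0,1]}$ is a standard Brownian motion in $\R^p$ with its usual filtration. From now on, $s$
and $t$ denote times, and $\varphi_t$ is the density of $\N(0,t)$.

Set $\ell(z)=\max\{1,a(z)^2/9\}$. The definition of $\lambda$ gives
\begin{align}
\label{eq:frame}
\int\frac{(u\T e)^2}{\ell}\,d\mu\le\lambda\|e\|^2\qquad\text{for all }e\in\R^p.
\end{align}
With $\psi(x)=e^x-1-x$, we also have
\begin{align}
\label{eq:elementary}
\frac{\psi(\ell)}{\ell}\le e^{a^2/6},\qquad
\ell^2\psi(\ell)\le\frac94\,e^{a^2/6},\qquad
e^{-a^2/3}\le\frac1\ell .
\end{align}
Indeed, if $\ell=1$, these follow from $\psi(1)<1$. Otherwise $a^2=9\ell$, and they follow from
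$\psi(\ell)\le e^\ell$, from $\ell^2e^{-\ell/2}\le16/e^2<9/4$, and from $\ell\le e^{3\ell}$.

\subsection{Technical Lemmas}

A \emph{drift} is a progressively measurable process $b$ in $\R^p$ such that
$\|b\|_*^2=\E\int_0^1\|b_s\|^2ds$ is finite. We write $B^b_t=B_t+\int_0^tb_s\,ds$. Apart from standard
It\^o calculus, we rely on the following variational formula.

\begin{lemma}[\citet{boue98}; see also \citet{lehec13}, Theorem~9]
\label{lemma:bd}
For every bounded measurable function $\Psi$ on $C([0,1],\R^p)$,
\[
\log\E\,e^{\Psi(B)}=\sup_{b}\Big\{\E\,\Psi(B^b)-\tfrac12\|b\|_*^2\Big\},
\]
where the supremum is over all drifts.
\end{lemma}

The next lemma follows one prediction as the noise is revealed.

\begin{lemma}
\label{lemma:one prediction}
Let $a\in\R$ and let $u$ be a unit vector. Define $P_t=\Phi\big((a+u\T B_t)/\sqrt{1-t}\big)$ for $t<1$,
and $P_1=\ind{a+u\T B_1>0}$. Then, for $t\in[0,1]$ and $r\in(0,1]$,
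\[
P_t=\Phi(a)+\int_0^t\varphi_{1-s}(a+u\T B_s)\,u\T dB_s,\qquad
\E\big[(P_1-P_{1-r^2})^2\big]\le\frac r4\,e^{-a^2/2}.
\]
\end{lemma}

\begin{proof}
For $t<1$, the identity is It\^o's formula. It extends to $t=1$ because $P_t$ is bounded and converges
to $P_1$ almost surely. Since $\varphi_{1-s}^2=\varphi_{(1-s)/2}/(2\sqrt{\pi(1-s)})$ and
$u\T B_s\sim\N(0,s)$,
\[
\E\big[\varphi_{1-s}(a+u\T B_s)^2\big]=\frac{\varphi_{(1+s)/2}(a)}{2\sqrt{\pi(1-s)}}
=\frac{e^{-a^2/(1+s)}}{2\pi\sqrt{1-s^2}}\le\frac{e^{-a^2/2}}{2\pi\sqrt{1-s^2}}.
\]
By It\^o's isometry, $\E[(P_1-P_{1-r^2})^2]\le e^{-a^2/2}\arccos(1-r^2)/(2\pi)$. Finally,
$\arccos(1-r^2)=2\arcsin(r/\sqrt2)$ is convex on $[0,1]$, hence at most $\pi r/2$.
\end{proof}

We now bound the total contribution of the last part of the noise. The argument is the stochastic proof
of the Brascamp--Lieb inequality \citep[Section~3.4]{lehec13}, followed by Bennett's bound on each term.

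\begin{lemma}
\label{lemma:late}
Let $r(z)\in(0,1]$ be measurable and let $t_z=1-r(z)^2$. For a path $\omega$, define
\[
Q_z(\omega)=\ind{a(z)+u(z)\T\omega_1>0}-\Phi\Big(\frac{a(z)+u(z)\T\omega_{t_z}}{r(z)}\Big),\qquad
Q(\omega)=\int\chi(z)Q_z(\omega)\,d\mu(z).
\]
Let $H=\int r\,e^{-a^2/2}\,\psi(\ell)\,\ell^{-1}d\mu$. Then $\E[Q(B)^2]\le\lambda H/2$ and, for every $L>0$,
\[
\Pb\big[|Q(B)|>\sqrt{\lambda HL}+\lambda L\big]\le2e^{-L}.
\]
\end{lemma}

\begin{proof}
Fix $\gamma$ with $|\gamma|\le1/\lambda$, and put $\Psi_z=\gamma\lambda\ell(z)\chi(z)Q_z$. By
Lemma~\ref{lemma:one prediction}, $Q_z(B)$ is centered and has second moment at most $re^{-a^2/2}/4$. It
is bounded by $1$ in absolute value, so expanding the exponential gives
\begin{align}
\label{eq:bennett}
\log\E\,e^{\Psi_z(B)}\le\E[Q_z(B)^2]\,\psi(|\gamma|\lambda\ell)
\le\frac r4\,e^{-a^2/2}\,\gamma^2\lambda^2\,\psi(\ell).
\end{align}
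Here we used $\psi(c\ell)\le c^2\psi(\ell)$ for $c\in[0,1]$.

Let $b$ be a drift. The function $Q_z$ depends on a path only through its component along $u=u(z)$, so
it takes the same value at $B^b$ and at $B^{uu\T b}$. Lemma~\ref{lemma:bd}, applied to $\Psi_z$ and to
the drift $uu\T b$, yields
\[
\E\,\Psi_z(B^b)\le\log\E\,e^{\Psi_z(B)}+\frac12\,\E\int_0^1(u\T b_s)^2ds .
\]
We divide by $\lambda\ell(z)$ and integrate with respect to $\mu$. By \eqref{eq:bennett} and
\eqref{eq:frame},
\[
\E[\gamma Q(B^b)]\le\frac{\gamma^2\lambda H}{4}+\frac12\|b\|_*^2 .
\]
As $b$ is arbitrary, Lemma~\ref{lemma:bd} gives $\log\E\,e^{\gamma Q(B)}\le\gamma^2\lambda H/4$ for all
$|\gamma|\le1/\lambda$. Letting $\gamma\to0$ gives the bound on the second moment. For
$0<\gamma\le1/\lambda$, Markov's inequality shows that $|Q(B)|$ exceeds $L/\gamma+\gamma\lambda H/4$ with
probability at most $2e^{-L}$. For $\gamma=\min\{1/\lambda,2\sqrt{L/(\lambda H)}\}$, this threshold is at
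most $\sqrt{\lambda HL}+\lambda L$.
\end{proof}

The last lemma is the key estimate. It controls the effect of a drift through the $L^2$ norm of a
derivative, where a Lipschitz bound would use its supremum. This is possible because a drift cannot
anticipate the noise that is still to come.

\begin{lemma}
\label{lemma:drift}
Let $f\colon\R\to\R$ be continuously differentiable, with $J=\int_\R f'(x)^2dx<\infty$. For every unit
vector $u$, every drift $b$, and every $t\in[0,1]$,
\[
\E\Big[\big(f(u\T B^b_t)-f(u\T B_t)\big)^2\Big]\le\sqrt{\frac2\pi}\;J\;\E\int_0^t(u\T b_s)^2ds .
\]
\end{lemma}

\begin{proof}
For $s\in[0,t]$, let $\Xi_s=u\T B_t+\int_0^su\T b_{s'}\,ds'$. This is an absolutely continuous function of
$s$, so
\[
f(u\T B_t^b)-f(u\T B_t)=\int_0^tf'(\Xi_s)\,u\T b_s\,ds .
\]
We can also write $\Xi_s=u\T B^b_s+u\T(B_t-B_s)$. Given the past up to time $s<t$, both $B_s^b$ and $b_s$
are known, and $\Xi_s$ has a density bounded by $g(s)=(2\pi(t-s))^{-1/2}$. Therefore
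\[
\E\big[f'(\Xi_s)^2(u\T b_s)^2\big]\le g(s)\,J\,\E\big[(u\T b_s)^2\big].
\]
The Cauchy--Schwarz inequality gives
\[
\Big(\int_0^tf'(\Xi_s)\,u\T b_s\,ds\Big)^2\le
\int_0^tg(s)\,ds\cdot\int_0^t\frac{f'(\Xi_s)^2(u\T b_s)^2}{g(s)}\,ds .
\]
It remains to take expectations and to note that $\int_0^tg(s)\,ds=\sqrt{2t/\pi}$.
\end{proof}

\subsection{Proof of Lemmas~\ref{lemma:variance} and~\ref{lemma:first order}}

\begin{proof}
For two examples, the variables $-u\T\xi$ and $-{u'}\T\xi$ are jointly normal and standard, with correlation
$u\T u'$. The covariance of the two indicators in \eqref{eq:representation} is thus
$\Phi_2(a,a';u\T u')-\Phi(a)\Phi(a')$. Fubini's theorem gives the formula for $V$.

Apply Lemma~\ref{lemma:late} with $r\equiv1$. Then $Q(B)=F$, and $H\le\beta$ by the first inequality in
\eqref{eq:elementary}. This proves $V\le\lambda\beta/2$ and, with $L=\log(2/\zeta)$,
Lemma~\ref{lemma:first order}. The third inequality in \eqref{eq:elementary} gives
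$\beta\le\operatorname{tr}M\le p\lambda$.

To compare $\beta$ with $\vk$, fix a group $k'$ and let $G\sim\N(0,1)$. Define
\[
f_1(x)=\Pb_{\cald_{k'}}[a(Z)+x>0],\qquad f_2(x)=\frac{2x\,e^{-x^2/3}}{3\,\varphi(x)}.
\]
Since $\Pb[G>-a,\,G>-a']=\min\{\Phi(a),\Phi(a')\}$, the variance of $f_1(G)$ is
$\calv_\acc(\cald_{k'})$. Direct integration gives $\E f_2(G)=0$,
$\E[f_2(G)\ind{G>-a}]=e^{-a^2/3}$, and
\[
\E[f_2(G)^2]=\frac49\sqrt{2\pi}\int_\R x^2e^{-x^2/6}\,dx=\frac{8\pi}{\sqrt3}<16 .
\]
Hence $\E_{\cald_{k'}}[e^{-a(Z)^2/3}]=\Cov[f_1(G),f_2(G)]\le4\sqrt{\calv_\acc(\cald_{k'})}$. We
multiply by $|C_k^{k'}|$ and sum over $k'$.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:main}}

\begin{proof}
Fix $\zeta\in(0,1)$ and set
\[
L=\log(6/\zeta),\qquad r_0=\sqrt{\lambda L/\beta},\qquad
r(z)=\min\{1,\,r_0\,\ell(z)^3\},\qquad t_z=1-r(z)^2 .
\]

\textbf{Splitting the noise.}
Let $Q=Q(B)$ and $H$ be given by Lemma~\ref{lemma:late}. The second inequality in
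\eqref{eq:elementary} shows that $H\le\frac94r_0\beta$. Consequently,
\begin{align}
\label{eq:Q}
\E[Q^2]\le\frac98\lambda\beta r_0,\qquad
\Pb\Big[|Q|>\frac32\sqrt{\lambda\beta r_0L}+\lambda L\Big]\le2e^{-L}.
\end{align}
Let $T=\max\{0,1-r_0^2\}$, so that $t_z\le T<1$ for all $z$. For $t<T$ and $x\in\R^p$, define
\[
v_t(x)=\int_{\{z\,:\,t<t_z\}}\chi\,\varphi_{1-t}(a+u\T x)\,u\;d\mu\;\in\R^p .
\]
The integrand is uniformly bounded and $\mu$ is finite. By \eqref{eq:representation},
Lemma~\ref{lemma:one prediction} and the stochastic Fubini theorem,
\[
F=\int_0^Tv_t(B_t)\T dB_t+Q .
\]

\textbf{Construction of the normal variable.}
Let $\nu_t=v_t(B_t)/\|v_t(B_t)\|$ when $t<T$ and $v_t(B_t)\neq0$, and let $\nu_t$ be a fixed unit vector
otherwise. By L\'evy's characterization, $W_t=\int_0^t\nu_s\T dB_s$ is a real Brownian motion. As in the
method of \citet{eldan20}, we compare the volatility with a deterministic one. Put
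\[
\bar v_t=\E\|v_t(B_t)\|,\qquad\Delta_t=\|v_t(B_t)\|-\bar v_t,\qquad
\bar v=\Big(\int_0^T\bar v_t^2\,dt\Big)^{1/2},\qquad N=\int_0^T\Delta_t\,dW_t .
\]
Let $G=\bar v^{-1}\int_0^T\bar v_t\,dW_t$ if $\bar v>0$, and $G=W_1$ otherwise. Then $G\sim\N(0,1)$ and
\begin{align}
\label{eq:decomposition}
F=\bar v\,G+N+Q .
\end{align}
We claim that
\begin{align}
\label{eq:N}
\E[N^2]\le\frac{3\lambda^2}{4r_0},\qquad
\Pb\Big[|N|>\frac{2\lambda L}{\sqrt{r_0}}\Big]\le2\sqrt2\,e^{-L}.
\end{align}
If $r_0\ge1$, then $T=0$ and $N=0$. In the next two steps we prove \eqref{eq:N} for $r_0<1$.

\textbf{Concentration of the volatility.}
Fix $t<T$ and a drift $b$. For a bounded function $g$ of $z$ and a unit vector $e$, the Cauchy--Schwarz
inequality and \eqref{eq:frame} give $(\int g\,u\T e\,d\mu)^2\le\lambda\int\ell g^2d\mu$. Hence
\begin{align}
\label{eq:synthesis}
\Big\|\int g\,u\,d\mu\Big\|^2\le\lambda\int\ell\,g^2\,d\mu .
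\end{align}
For $f=\varphi_{1-t}(a+\cdot)$, the constant of Lemma~\ref{lemma:drift} is
$J=(1-t)^{-3/2}/(4\sqrt\pi)$. Since $\sqrt2/(4\pi)<1/8$, that lemma and \eqref{eq:synthesis} yield
\[
\E\|v_t(B_t^b)-v_t(B_t)\|^2\le\frac{\lambda}{8(1-t)^{3/2}}
\int_{\{t<t_z\}}\ell\;\E\int_0^1(u\T b_s)^2ds\;d\mu .
\]
If $t<t_z$, then $r(z)<\sqrt{1-t}\le1$. Thus $r(z)=r_0\ell^3$, and so $\ell^2\le(1-t)^{1/3}r_0^{-2/3}$.
Writing $\ell=\ell^2\cdot\ell^{-1}$ and using \eqref{eq:frame} once more, we obtain
\[
\E\|v_t(B_t^b)-v_t(B_t)\|^2\le\Gamma_t^2\,\|b\|_*^2,\qquad\text{where}\quad
\Gamma_t^2=\frac{\lambda^2}{8\,r_0^{2/3}(1-t)^{7/6}} .
\]
In particular, $\big|\E\|v_t(B^b_t)\|-\bar v_t\big|\le\Gamma_t\|b\|_*$. Lemma~\ref{lemma:bd} now gives, for
every $\gamma\in\R$,
\[
\log\E\,e^{\gamma\Delta_t}\le\sup_{x\ge0}\Big\{|\gamma|\Gamma_tx-\frac{x^2}2\Big\}=\frac{\gamma^2\Gamma_t^2}{2}.
\]
It follows that $\E[\Delta_t^2]\le\Gamma_t^2$. For $c\in[0,1)$, we take $\gamma=\sqrt c\,G'/\Gamma_t$ with an
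independent $G'\sim\N(0,1)$, and we average the exponential of the last inequality over $G'$. This gives
\begin{align}
\label{eq:square}
\E\exp\Big(\frac{c\,\Delta_t^2}{2\Gamma_t^2}\Big)\le(1-c)^{-1/2}.
\end{align}

\textbf{Bound on $N$.}
We have
\[
\Gamma^2:=\int_0^{1-r_0^2}\Gamma_t^2\,dt\le\frac{\lambda^2}{8\,r_0^{2/3}}\cdot\frac{6}{r_0^{1/3}}
=\frac{3\lambda^2}{4r_0},
\]
so the first part of \eqref{eq:N} follows from It\^o's isometry. Let $\gamma=\pm\sqrt{r_0}/(2\lambda)$, so
that $c=4\gamma^2\Gamma^2\le3/4$, and let $\langle N\rangle=\int_0^T\Delta_t^2dt$. Jensen's inequality for
the probability density $\Gamma_t^2/\Gamma^2$ on $[0,T]$, together with \eqref{eq:square}, gives
\[
\E\,e^{2\gamma^2\langle N\rangle}\le\int_0^T\frac{\Gamma_t^2}{\Gamma^2}\,
\E\exp\Big(\frac{c\,\Delta_t^2}{2\Gamma_t^2}\Big)dt\le2 .
\]
A stochastic exponential has expectation at most $1$. By the Cauchy--Schwarz inequality,
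\[
\E\,e^{\gamma N}\le\big(\E\,e^{2\gamma N-2\gamma^2\langle N\rangle}\big)^{1/2}
\big(\E\,e^{2\gamma^2\langle N\rangle}\big)^{1/2}\le\sqrt2 .
\]
Markov's inequality for both signs of $\gamma$ completes the proof of \eqref{eq:N}.

\textbf{First statement.}
Let $\Lambda=\beta^{1/4}(\lambda L)^{3/4}$. Our choice of $r_0$ gives
$\lambda L/\sqrt{r_0}=\sqrt{\lambda\beta r_0L}=\Lambda$. The triangle inequality in $L^2$, applied to
\eqref{eq:decomposition}, shows that $|\sqrt V-\bar v|\le\E[N^2]^{1/2}+\E[Q^2]^{1/2}$. Using \eqref{eq:Q},
\eqref{eq:N} and $L\ge\log6>3/2$, we get
\[
\sqrt{2L}\,\big|\sqrt V-\bar v\big|\le\sqrt{\frac{3L}{2}}\,\frac{\lambda}{\sqrt{r_0}}
+\frac32\sqrt{\lambda\beta r_0L}\le\frac52\Lambda .
\]
Moreover, $\Pb[|G|>\sqrt{2L}]\le e^{-L}$. Outside an event of probability at most
$(2\sqrt2+2+1)e^{-L}\le\zeta$, we therefore have
\[
|F-\sqrt V\,G|\le|N|+|Q|+\big|\sqrt V-\bar v\big|\,|G|
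\le2\Lambda+\Big(\frac32\Lambda+\lambda L\Big)+\frac52\Lambda=\rk(\zeta).
\]

\textbf{Second and third statements.}
Let $\zeta,\eta\in(0,1)$, and use the coupling at level $\eta\zeta$. A union bound gives
\begin{align}
\label{eq:upper}
\Pb\big[|F|>\sqrt V\,q((1-\eta)\zeta)+\rk(\eta\zeta)\big]\le(1-\eta)\zeta+\eta\zeta=\zeta,
\end{align}
which is the upper bound on $r_k^*(\zeta)$. Conversely, suppose that an interval of half-length $x$ contains
$F$ with probability at least $1-\zeta$. The interval with the same center and half-length
$x+\rk(\eta\zeta)$ then contains $\sqrt V\,G$ with probability at least $1-(1+\eta)\zeta$. Among intervals of
a given length, the one centered at $0$ has the largest Gaussian measure. Hence
$x+\rk(\eta\zeta)\ge\sqrt V\,q((1+\eta)\zeta)$.

For the third statement, both terms of the minimum are deterministic, so it is enough to check each of
them separately. The first one is Chebyshev's inequality. The second one is \eqref{eq:upper} with
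$\eta=1/2$, because $q(\zeta/2)\le\sqrt{2\log(2/\zeta)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:lower}}

\begin{proof}
We describe each group by the distribution of $u(Z)$, in an orthonormal basis of $\R^p$. Any unit vector
$u$ whose last coordinate $u_p$ is non-zero comes from the example $x=u/u_p$, $y=\sign(u_p)$. Our
constructions use finitely many vectors, so this condition holds for a generic choice of the basis. We write
$\xi_i=e_i\T\xi$ for the coordinates of the noise in this basis. Here $\mu=(\cald_1+\cald_2)/2$.

In both constructions, each group gives mass $1-w$ to a basis vector $e_*$ that is orthogonal to all the other
directions used, and $\theta$ has a component $\theta_*e_*$. These examples cancel exactly in $\mathcal F_1$. Their
contribution to $M$ is a multiple of $e_*e_*\T$, and it tends to $0$ as $\theta_*\to\infty$, as does their
contribution to $\beta$. We take $\theta_*$ so large that they leave $\lambda$ unchanged and at most double
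$\beta$. We also use the bound
\begin{align}
\label{eq:tail}
\Phi(-\sqrt j)\ge\Phi(-1)^j\ge7^{-j},
\end{align}
which holds because a sum of $j$ independent standard normal variables exceeds $j$ when each of them
exceeds $1$.

\textbf{First family.}
Let $p=2m+2$, with basis $e_*,e_0,e_1,\dots,e_{2m}$. Let $\theta=\theta_*e_*$ and
\[
e_i'=\frac{e_i+e_0/\sqrt m}{\sqrt{1+1/m}},\qquad1\le i\le2m .
\]
The remaining mass $w$ is uniform on $\{e'_1,\dots,e'_m,e_{m+1},\dots,e_{2m}\}$ in the first group, and on
$\{e_1,\dots,e_m,e'_{m+1},\dots,e'_{2m}\}$ in the second one. These examples have margin zero, so
$\beta\le2w$. Their contribution to $M$ is $\frac{w}{4m}\sum_{i=1}^{2m}(e_ie_i\T+e'_i{e'_i}\T)$. The Gram
matrix of the $e_i'$ has largest eigenvalue $3/(1+1/m)\le3$, hence $\lambda\le w/m$.

Let $I_i=\ind{\xi_i+\xi_0/\sqrt m>0}-\ind{\xi_i>0}$ and $D_i=I_i-I_{m+i}$. Then
\[
\mathcal F_1(\hp,\cald)=\frac{w}{4m}\sum_{i=1}^mD_i .
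\]
Given $\xi_0$, the $I_i$ are independent. Each of them equals $\sign(\xi_0)$ with probability
$\Pi=\Phi(|\xi_0|/\sqrt m)-1/2$, and $0$ otherwise. The $D_i$ are thus conditionally independent and
symmetric, with values in $\{-1,0,1\}$ and variance $2\Pi(1-\Pi)\in[\Pi,2\Pi]$. It follows that $\ek=0$ and,
since $\Pi\le|\xi_0|/\sqrt{2\pi m}$,
\[
V\le\frac{w^2}{8m}\,\E[\Pi]\le\frac{w^2}{8\pi\,m^{3/2}}\le\frac{w^2}{25\,m^{3/2}} .
\]

Now condition on a value $\xi_0\ge\sqrt j$. Since $j\le m$, $\Phi$ is concave on $[0,1]$, and
$\Phi(1)-1/2>1/3$, we have $\Pi\ge\frac13\sqrt{j/m}$. Split $\{1,\dots,m\}$ into $j$ blocks of size at least
$\lfloor m/j\rfloor\ge m/(2j)$. The sum $U$ of the $D_i$ over one block is symmetric, and its variance
satisfies $\tau^2\ge\frac16\sqrt{m/j}\ge\frac16$. Its fourth moment is at most $\tau^2+3\tau^4\le9\tau^4$. By
symmetry and the Paley--Zygmund inequality,
\[
\Pb[U\ge\tau/2\mid\xi_0]=\frac12\,\Pb[U^2\ge\tau^2/4\mid\xi_0]\ge\frac12\cdot\frac{(3/4)^2}{9}=\frac1{32}.
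\]
With conditional probability at least $32^{-j}$ this happens in every block, and then
\[
F\ge\frac{w}{4m}\cdot\frac{j}{2\sqrt6}\Big(\frac mj\Big)^{1/4}\ge\frac{w}{20}\Big(\frac jm\Big)^{3/4}.
\]
By \eqref{eq:tail}, the probability of this event is at least $224^{-j}>e^{-6j}$.

\textbf{Second family.}
Let $p=2$, with basis $e_*,e_1$, and let $\theta=\theta_*e_*-\sigma\sqrt j\,e_1$. The remaining mass $w$ is on
$e_1$ in the first group and on $-e_1$ in the second one. These examples have $a^2=j$, so
$\beta\le2we^{-j/3}$ and $\lambda\le9w/j$. Almost surely,
\[
F=w\big(\ind{\xi_1>\sqrt j}-\Phi(-\sqrt j)\big).
\]
Hence $V\le w^2\Phi(-\sqrt j)\le w^2e^{-j/2}$. By \eqref{eq:tail}, $F\ge w/2$ with probability at least
$7^{-j}>e^{-6j}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:gaussian}}

\begin{proof}
\textbf{Upper bounds.}
After a rotation of the first $p-1$ coordinates, we can write $X=(X_1,U,1)$ with $U\sim\N(0,\I_{p-2})$, and
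$\theta\T X=\|\theta'\|(X_1+x_0)$ for some $x_0\in\R$. Since $\mu\le\kappa\cald$, we have
$M\preceq\kappa\,\E[\Omega XX\T]$, where
\[
\Omega=\min\Big\{\frac1{\|X\|^2},\frac{9\varrho^2}{(X_1+x_0)^2}\Big\}
\le\min\Big\{\frac1{\|U\|^2},\frac{9\varrho^2}{(X_1+x_0)^2}\Big\}.
\]
The Lebesgue integral of the right-hand side over $X_1\in\R$ is $12\varrho/\|U\|$. Since
$(1+x^2)\varphi(x)\le2\varphi(1)<1/2$ for all $x$, we get
\[
\E[\Omega\mid U]\le\E[(1+X_1^2)\,\Omega\mid U]\le6\varrho/\|U\| .
\]
The weight $\Omega$ depends on $U$ only through $\|U\|$, so $\E[\Omega XX\T]$ is block diagonal. The block of $U$
is a multiple of the identity, with eigenvalue $\E[\Omega\|U\|^2]/(p-2)\le6\varrho/\sqrt{p-2}$. The other block
has trace $\E[(1+X_1^2)\Omega]\le6\varrho/\sqrt{p-4}$, because $\E[\|U\|^{-2}]=1/(p-4)$. For $p\ge8$, both
numbers are at most $9\varrho/\sqrt p$. This bounds $\lambda$, and $\beta\le p\lambda$ by
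Lemma~\ref{lemma:variance}.

\textbf{Lower bounds.}
The two groups are equiprobable, and by symmetry we may take $k$ to be the group $S=1$. Then $\mu=\cald$ and
$\chi u=\sign(X_2)X/\|X\|$ almost surely. Consider the event
\[
E=\Big\{|X_1|\le\frac{\varrho\sqrt p}2,\quad1\le|X_2|\le2,\quad\frac p4\le\sum_{i=3}^{p-1}X_i^2\le2p\Big\}.
\]
Its three conditions are independent. The first one has probability at least $\varphi(1/2)\varrho\sqrt p$. The
probability of the third one is positive for each $p\ge8$ and tends to $1$. Thus $\Pb_\cald[E]\ge c_0\varrho\sqrt p$
for a universal $c_0>0$. On $E$, we have $\sqrt p/2\le\|X\|\le2\sqrt p$ and
$|a|=|X_1|/(\varrho\|X\|)\le1$.

Let $\xi_2$ and $u_2$ be the second coordinates of $\xi$ and $u$. From
$\E[\xi_2\ind{a+u\T\xi>0}]=\varphi(a)u_2$ we obtain
\[
\sqrt V\ge\E[F\xi_2]=\E_\cald\Big[\varphi(a)\frac{|X_2|}{\|X\|}\Big]
\ge\frac{\varphi(1)\,\Pb_\cald[E]}{2\sqrt p}\ge\frac{\varphi(1)c_0}{2}\,\varrho .
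\]
Finally, Lemma~\ref{lemma:variance} gives
$\sqrt{\vk}\ge\beta/4\ge e^{-1/3}\,\Pb_\cald[E]/4\ge e^{-1/3}c_0\,\varrho\sqrt p/4$.
\end{proof}

\end{document}
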